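# Tight Bounds for Learning-Based Support Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the support size of a distribution, up to $\pm\varepsilon n$, when all non-zero probabilities are at least $1/n$ and each sample comes with a prediction of its probability that is correct within a factor $b$. Eden et al. (2021) showed that for constant $b$ this takes roughly $n^{1-\Theta(1/\log(1/\varepsilon))}$ samples. Their upper and lower bounds differ by a power of $n$. We determine the sample complexity up to an absolute constant factor, for every $b\ge1$ and every $n^{-1/2}\le\varepsilon\le1/10$. For fixed $b$ and $\varepsilon$ it is
$$\Theta\big(n^{1-1/\ell}\big),\qquad \ell=\min\Big\{L\ge1:\ \frac{b-1}{2b}\Big(\frac{\sqrt b-1}{\sqrt b+1}\Big)^{L-1}<\varepsilon\Big\}.$$
Predictions remain useful as $b$ grows, until $b$ reaches the order of $\log^2 n/\log^2(1/\varepsilon)$.

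## 1 Introduction

How many different values can a random source produce? The question arises when counting species, words in a vocabulary, or keys in a database. In the usual formulation, one samples from a distribution whose non-zero probabilities are at least $1/n$, and must estimate its support size $S$ up to $\pm\varepsilon n$. With samples alone, the optimal sample size is of order $n\log^2(1/\varepsilon)/\log n$ (Valiant & Valiant, 2011; Wu & Yang, 2019). If each sample is labeled with its exact probability, it drops to order $1/\varepsilon^2$ (Canonne & Rubinfeld, 2014).

Eden, Indyk, Narayanan, Rubinfeld, Silwal and Wagner (2021) introduced a model between these two. The labels come from a learned predictor and are only correct within a factor $b$. For constant $b$, their main theorem gives error $\varepsilon\sqrt{nS}\le\varepsilon n$ from $O(Ln^{1-1/L})$ samples, where $L=O(\log(1/\varepsilon))$. For $b=2$ they prove a lower bound of a similar form.

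The hidden constants sit in the exponent of $n$, and they do not agree. For $b=2$ and small $\varepsilon$, the upper bound has $L\approx0.91\log(1/\varepsilon)$ and the lower bound has $L\approx0.48\log(1/\varepsilon)$. The results also leave open what happens when $b$ is large or tends to $1$.

**Our results.** We give an algorithm and a lower bound that match up to an absolute constant factor, jointly in $n$, $\varepsilon$ and $b$ (Theorems 1 and 2). There are three main consequences.

- *The exact exponent.* For fixed $b$ and $\varepsilon$, the sample complexity is $\Theta(n^{1-1/\ell})$, with $\ell$ as in the abstract. For $b=2$ we have $\ell\approx0.57\log(1/\varepsilon)$, so both earlier bounds improve by a power of $n$. For large $b$, the degree falls from about $\frac b2\log\frac1\varepsilon$ to about $\frac{\sqrt b}2\log\frac1\varepsilon$. The same leading-order saving holds for the finer error bound $\varepsilon\sqrt{nS}$.
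- *Accurate predictors.* The sample complexity stays bounded as $n\to\infty$ if and only if $b<1/(1-2\varepsilon)$.
- *Crude predictors.* For $b\ge4$, the predictor saves more than a constant factor if and only if $b=o(\log^2n/\log^2(1/\varepsilon))$.

The algorithm rescales each element by its own prediction and applies the best polynomial approximation to $1/x$ on $[1,b]$. The lower bound is built on the points where the error of that approximation is extremal. To match the upper bound at every $\varepsilon$, we mix the hard instances of two consecutive degrees and control the Hellinger distance through divided differences.

### 1.1 Related work

**Estimating support size.** The model, and the idea of applying a polynomial estimator at the predicted scale, are due to Eden et al. (2021). To our knowledge, their bounds were the best available for constant $b$. Our degree-one estimator is a rescaling of that of Canonne & Rubinfeld (2014), which Onak & Sun (2018) showed to tolerate relative errors of $\varepsilon/3$.

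Raskhodnikova et al. (2009) derived $n^{1-1/k}$-type lower bounds from matching moments. Wu & Yang (2019) related moment matching to the classical best approximation of $1/x$. They used it in their lower bound, while their estimator uses the ordinary Chebyshev polynomial. We borrow this relation and their reduction through random, approximately normalized vectors. Unbiased estimation of an approximating polynomial is also a known technique (Jiao et al., 2015; Wu & Yang, 2016).

**Learning-based algorithms.** Frequency predictors were used for streaming problems by Hsu et al. (2019). Aliakbarpour et al. (2024; 2026) study distribution testing with a predicted distribution. Their measure of prediction quality is total variation distance, whereas ours is pointwise.

**Distribution property testing.** Testing the support size, with no predictor and no minimum mass, is a separate problem. See Ferreira Pinto & Harms (2025) and Wang (2026).

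## 2 Learning-Based Algorithm

### 2.1 Preliminaries

**Problem setting and notation.** The unknown distribution on $[n]$ has probabilities $p_i\in\{0\}\cup[1/n,1]$ and support size $S$. The predictor is a fixed function $\Pi$ with $\Pi(i)\le p_i\le b\,\Pi(i)$ on the support. An algorithm knows $n,\varepsilon,b$ and sees the pair $(i,\Pi(i))$ for each sample $i$. Let $N^*=N^*(n,\varepsilon,b)$ be the least number of samples with which some algorithm, on every such input, returns $\tilde S$ satisfying $|\tilde S-S|\le\varepsilon n$ with probability at least $9/10$. It is non-decreasing in $b$ and non-increasing in $\varepsilon$.

Throughout, $n$ exceeds a large absolute constant and $n^{-1/2}\le\varepsilon\le1/10$. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Define
$$\rho=\frac{\sqrt b-1}{\sqrt b+1},\qquad E_L=E_L(b)=\frac{b-1}{2b}\,\rho^{L-1},\qquad b_*=\frac{\log^2n}{\log^2(1/\varepsilon)}.$$
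Note that $4\le b_*\le\log^2n$. Our estimator of degree $L$ will have bias at most $E_Ln$. Let $\ell$ be the least $L\ge1$ with $E_L<\varepsilon$. For $L\ge\ell$, put $s_L=\varepsilon-E_L$ and
$$\Phi_1=\frac1{\varepsilon s_1},\qquad \Phi_L=\frac Lb\,n^{1-1/L}\,s_L^{-2/L}\quad(L\ge2).$$
The sample complexity will turn out to be of order
$$\Phi=\Phi(n,\varepsilon,b)=\begin{cases}\min\{\Phi_\ell,\Phi_{\ell+1}\}&\text{if } b\le b_*,\\[2pt] n\log^2(1/\varepsilon)/\log n&\text{if } b>b_*.\end{cases}$$

**Earlier estimators.** We use the following result of Wu & Yang (2019, Theorem 2). For $1/n\le\varepsilon\le1/10$, and without a predictor, $O(n\log^2(1/\varepsilon)/\log n)$ samples give error at most $\varepsilon n$ with probability at least $9/10$.

Eden et al. (2021) group the predictions into buckets of ratio $b$. They then use a polynomial that is uniformly small on $[1,b^2]$. Two things can be gained here. Dropping the buckets shrinks the interval to $[1,b]$. Also, since the probabilities sum to one, an element can be allowed a bias proportional to its mass.

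### 2.2 Our Algorithm

Write $(m)_k=m(m-1)\cdots(m-k+1)$.

> **Algorithm 1.** *Input:* $N$, $n$, the predictor $\Pi$, and a polynomial $P(x)=1-\sum_{k=1}^La_kx^k$.
>
> 1. Draw $\mathrm{Poisson}(N)$ samples. Let $N_i$ be the number of copies of $i$.
> 2. For each observed $i$, set $\pi_i=\max\{\Pi(i),1/n\}$.
> 3. Return $\displaystyle \tilde S=\sum_{i:N_i\ge1}\ \sum_{k=1}^{L}a_k\frac{(N_i)_k}{(N\pi_i)^k}$.

Terms with $k>N_i$ vanish, so the last step takes a number of arithmetic operations linear in the sample size.

**Theorem 1.**

*(a) For every $b\ge1$, we have $N^*(n,\varepsilon,b)\lesssim\Phi(n,\varepsilon,b)$.*

*(b) Let $1<b\le b_*$ and $L=\lceil\log(4/\varepsilon)/\log(1/\rho)\rceil$. Then $O\big(\frac Lb\,n^{1-1/L}\varepsilon^{-2/L}\big)$ samples, with an absolute implied constant, give $|\tilde S-S|\le\varepsilon\sqrt{nS}$ with probability at least $9/10$.*

No algorithm improves on part (a) by more than a constant factor.

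**Theorem 2.** *For every $b\ge1$, we have $N^*(n,\varepsilon,b)\gtrsim\Phi(n,\varepsilon,b)$.*

Both theorems are proved in Appendix A.

**The polynomial.** Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $\kappa=(\sqrt b+1)^2/4$. For part (a) we take $L\in\{\ell,\ell+1\}$ and
$$P_L(x)=(-1)^LE_L\,\kappa\,\big[T_L(u)+2\rho T_{L-1}(u)+\rho^2T_{|L-2|}(u)\big],\qquad u=\frac{2x-b-1}{b-1}.\tag{1}$$
Then $(1-P_L(x))/x$ is the classical best approximation of degree $L-1$ to $1/x$ on $[1,b]$, and $E_L$ is its error (Timan, 1963, §2.11.1). Claim A.1 verifies the properties we need.

### 2.3 Dependence on the Predictor's Accuracy

**Corollary 3.**

*(i) For fixed $b$ and $\varepsilon$, $N^*=\Theta(n^{1-1/\ell})$ as $n\to\infty$. In particular, $N^*$ is bounded if and only if $b<1/(1-2\varepsilon)$.*

*(ii) For $4\le b\le b_*$, with absolute implied constants,*
$$N^*\asymp\frac{n\log^2(1/\varepsilon)}{\log n}\,\exp\Big(-\Theta\big(\sqrt{b_*/b}\big)\Big).$$
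*For $b\ge b_*$, the predictor saves only a constant factor.*

Thus the exponent of $n$ is a step function of $\varepsilon$, with jumps at $E_1,E_2,\dots$. The minimum in the definition of $\Phi$ describes the transition at each jump. For $b=1$ we recover $\Phi=1/\varepsilon^2$.

Our hard instances use probabilities that need not be multiples of $1/n$. For the special case of counting distinct elements in a data set of size $n$, Theorem 1 applies, but we do not claim that it is optimal.

## 3 Numerical Comparison

The table compares exponents for additive error $\varepsilon n$. It is computed from the formulas; we report no experiments. For Eden et al. (2021) we take the least degree at which their bias bound $1/T_L\big(\frac{b^2+1}{b^2-1}\big)$ is at most $\varepsilon$.

| $b$ | $\varepsilon$ | Eden et al. | This paper |
|---|---|---|---|
| 2 | 0.05 | $O(n^{3/4})$ | $\Theta(n^{1/2})$ |
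| 2 | 0.01 | $O(n^{4/5})$ | $\Theta(n^{2/3})$ |
| 4 | 0.05 | $O(n^{7/8})$ | $\Theta(n^{2/3})$ |
| 10 | 0.1 | $O(n^{14/15})$ | $\Theta(n^{3/4})$ |

## A Omitted Proofs

We first collect some estimates for $b\le b_*$. From $1-\rho=2/(\sqrt b+1)$, $E_L=\frac{(\sqrt b+1)^2}{2b}\rho^L$ and $E_{\ell+1}\le\rho\varepsilon$, we get
$$1-\rho\ge1/\sqrt b,\qquad \tfrac12\rho^L\le E_L\le2\rho^L,\qquad s_{\ell+1}\ge\varepsilon/\sqrt b.\tag{2}$$
Bernoulli's inequality gives $\rho^L\ge1-2L/\sqrt b$, so $\rho^L\le1/5$ forces $L\ge\sqrt b/3$. Also $\rho\le e^{-2/\sqrt b}$. Therefore
$$\sqrt b/3\le\ell\le\tfrac12\sqrt b\log(1/\varepsilon)+2\le\log n-1.\tag{3}$$
In particular $b^{1/\ell}\lesssim1$, which we use repeatedly. Together with (2), this gives
$$\Phi\le\Phi_{\ell+1}\lesssim\frac{\ell n}b\,(n\varepsilon^2)^{-1/(\ell+1)}\le\frac{\ell n}b.\tag{4}$$
Finally, if $b\ge4$ then $\log(1/\rho)\le2/(\sqrt b-1)\le4/\sqrt b$. Since $\rho^\ell<2\varepsilon\le\varepsilon^{2/3}$,
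$$\ell\ge\tfrac16\sqrt b\log(1/\varepsilon)\qquad(b\ge4).\tag{5}$$

### A.1 Analysis of the Upper Bound

**Claim A.1.** *Let $b>1$ and $L\ge1$. Then $P_L(0)=1$, and $|P_L(x)|\le E_Lx$ on $[1,b]$. There are points $1=x_0<\dots<x_L=b$ with $P_L(x_j)=(-1)^jE_Lx_j$. The coefficient of $x^L$ is at most $E_L\,b\,(4/(b-1))^L$ in absolute value.*

*Proof.* Substitute $u=(z+1/z)/2$. Then $x=\kappa(1+\rho z)(1+\rho/z)$, and the bracket in (1) equals $\frac12(F(z)+F(1/z))$, where $F(z)=z^{L-2}(z+\rho)^2$.

The point $x=0$ corresponds to $z=-1/\rho$. As $1-\rho^2=\sqrt b/\kappa$, we obtain $P_L(0)=\frac12E_L\kappa\rho^{-L}(1-\rho^2)^2=1$.

For $z=e^{i\phi}$ we have
$$\frac{\kappa F(z)}x=z^{L-1}\frac{z+\rho}{1+\rho z}=e^{i\psi(\phi)}.$$
As $\phi$ goes from $0$ to $\pi$, the point $x$ decreases from $b$ to $1$, and the real phase $\psi$ increases continuously from $0$ to $L\pi$. Since $P_L(x)=(-1)^LE_Lx\cos\psi$, the bound and the points $x_j$ follow.

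The coefficient of $u^L$ in the bracket is positive and at most $2^L$, and $\kappa\le b$. This gives the last assertion. ∎

For $i$ in the support, put $y_i=p_i/\pi_i$. Then $1\le y_i\le b$, and $\sum_iy_i\le n$ because $\pi_i\ge1/n$. The counts $N_i\sim\mathrm{Poisson}(Np_i)$ are independent, and $\mathbb E(N_i)_k=(Np_i)^k$. Hence
$$\mathbb E\tilde S=S-\sum_{i:p_i>0}P(y_i).\tag{6}$$

**Claim A.2.** *There are absolute constants $C_1,C_2$ with the following property. Let $1<b\le b_*$ and $\sqrt b/3\le L\le\log n$. Suppose the polynomial in Algorithm 1 satisfies $|P|\le2b\rho^L$ on $[1,b]$. Let $s>0$ satisfy either $ns^2\ge C_1^L$ or $s\ge\varepsilon/(2\sqrt b)$. If $N\ge C_2\frac{Ln}b(ns^2)^{-1/L}$, then $\operatorname{Var}\tilde S\le s^2nS/20$.*

*Proof.* Let $V_i$ be the variance of the term of a supported element $i$. By independence, it suffices to show $V_i\le ns^2/20$. The standard identity $(X)_j(X)_m=\sum_k\binom jk\binom mk k!\,(X)_{j+m-k}$ gives
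$$V_i=\sum_{k=1}^L\frac{P^{(k)}(y_i)^2\,y_i^k}{k!\,(N\pi_i)^k}.\tag{7}$$

Let $R=b/256$, and let $M$ be the maximum of $|P|$ over complex points within distance $R$ of $[1,b]$. We use Bernstein's ellipse inequality: a polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$ is bounded by $r^L$ wherever $|u-1|+|u+1|\le r+1/r$, for $r\ge1$. After mapping $[1,b]$ to $[-1,1]$, we may take $r=(\sqrt{1+a}+\sqrt a)^2$ with $a=R/(b-1)$. Then
$$\rho r=\Big(\frac{\sqrt{b-1+R}+\sqrt R}{\sqrt b+1}\Big)^2\le\Big(\frac{\sqrt b+\sqrt b/8}{\sqrt b+1}\Big)^2.$$
Since $M\le2b(\rho r)^L$, it follows that
$$M\le2b\,e^{L/4}\ \text{ always},\qquad M\le128\ \text{ if } b\le64.\tag{8}$$
As $b\le9L^2$, we can fix an absolute $C_1$ with $20LM^2\le C_1^L$.

Cauchy's estimate gives $|P^{(k)}(y_i)|\le k!\,M/R^k$. Insert this in (7), and use $k!\le L^k$, $y_i\le b$ and $\pi_i\ge1/n$. With $C_3=2^{-16}C_2$, we get
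$$V_i\le M^2\sum_{k=1}^LA^k,\qquad A=\frac{2^{16}Ln}{bN}\le\frac{(ns^2)^{1/L}}{C_3}.$$
Take $C_3\ge2C_1$. If $ns^2\ge C_1^L$, then $V_i\le\frac1{20}C_1^L\max\{1,A^L\}\le ns^2/20$.

Otherwise $A\le C_1/C_3\le1/2$, so $V_i\le2C_1M^2/C_3$. In this case $ns^2\ge n\varepsilon^2/(4b)$ by hypothesis. It is therefore enough to show $bM^2\lesssim n\varepsilon^2$ and then enlarge $C_3$. For $b\le64$, this follows from (8) and $n\varepsilon^2\ge1$. For $b>64$, the condition $b\le b_*$ gives $n\varepsilon^2\ge n^{3/4}$, whereas (8) gives $bM^2\le4\sqrt n\log^6n$. ∎

**Proof of Theorem 1.** We abort Algorithm 1 if it asks for more than $20N$ samples. This has probability at most $1/20$, so failure probability $1/20$ in the Poisson model is sufficient.

*Part (a).* For $b>b_*$, ignore the predictor and use the Wu–Yang estimator. Now let $b\le b_*$. We show that $N^*\lesssim\Phi_\ell$ and $N^*\lesssim\Phi_{\ell+1}$.

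First suppose $\ell=1$. Draw exactly $N=\lceil10\Phi_1\rceil$ samples $X_1,\dots,X_N$, and return $n\frac{b+1}{2b}$ times the average of $Y_j=1/(n\pi_{X_j})\in(0,1]$. Write $\mathbb EY_j=1-v$, so that $\operatorname{Var}Y_j\le v$. Since
$$S/n=\mathbb E[1/(np_{X_j})]\in[(1-v)/b,\ 1-v],$$
the bias of $\tilde S/n$ is at most $E_1(1-v)$. This leaves a margin of $s_1+E_1v\ge\max\{s_1,\varepsilon v\}$, whose square is at least $s_1\varepsilon v$. By Chebyshev's inequality, the failure probability is at most $1/(N\varepsilon s_1)\le1/10$. So $N^*\lesssim\Phi_1$. This settles $b=1$, where $\Phi=\Phi_1$, and we assume $b>1$ from now on.

Next let $L\in\{\ell,\ell+1\}$ with $L\ge2$. Run Algorithm 1 with $P=P_L$ and $N=C_2\Phi_L$. By (6) and Claim A.1, the bias is at most $E_L\sum_iy_i\le E_Ln$. By (2) and (3), the conditions on $P$ and $L$ in Claim A.2 hold. If $s=s_L$ also meets its condition, then $|\tilde S-\mathbb E\tilde S|\le s_Ln$ with probability at least $19/20$. The total error is then at most $\varepsilon n$.

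For $L=\ell+1$, the condition on $s$ holds by (2), so $N^*\lesssim\Phi_{\ell+1}$. For $L=\ell\ge2$, it holds if $ns_\ell^2\ge C_1^\ell$. If that inequality fails, then $\Phi_\ell\ge\ell n/(C_1b)\gtrsim\Phi_{\ell+1}$ by (4). In both cases $N^*\lesssim\Phi_\ell$.

*Part (b).* Use $P(x)=T_L\big(\frac{b+1-2x}{b-1}\big)/T_L\big(\frac{b+1}{b-1}\big)$. The denominator is $(\rho^L+\rho^{-L})/2$, so $|P|\le2\rho^L\le\varepsilon/2$ on $[1,b]$. By (6), the bias is at most $\varepsilon S/2$. As in (3),
$$\sqrt b/3\le L\le\tfrac12\sqrt b\log(4/\varepsilon)+1\le0.81\log n+1\le\log n.$$
Claim A.2 with $s=\varepsilon/2$ bounds the deviation by $\frac\varepsilon2\sqrt{nS}$ with probability at least $19/20$. Since $S\le\sqrt{nS}$, the result follows. ∎

### A.2 Analysis of the Lower Bound

We construct two priors for a single scaled probability (Claim A.3) and turn them into hard instances (Claim A.4). A separate construction handles degree one (Claim A.5).

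Write $H^2(f,g)=\sum_k(\sqrt{f(k)}-\sqrt{g(k)})^2$. This quantity is subadditive over product measures, and total variation distance is at most $H$.

**Claim A.3.** *Let $\beta>1$, $L\ge2$, $\theta\in[0,1]$ and $\lambda>0$, with $t:=\lambda\beta\le L$. Write $e_K=E_K(\beta)$. There are random variables $U^+,U^-\in\{0\}\cup[1,\beta]$ of mean $1$ such that*
$$\Pr[U^+>0]-\Pr[U^->0]=2\big((1-\theta)e_L+\theta e_{L-1}\big).$$
*Moreover, the laws $f^\pm$ of $\mathrm{Poisson}(\lambda U^\pm)$ satisfy, with $C_0=64e^5$,*
$$H^2(f^+,f^-)\le e_L^2\,(C_0t/L)^{L+1}+\theta^2e_{L-1}^2\,(C_0t/L)^L.$$

*Proof.* *One degree.* Fix $K\in\{L-1,L\}$. Let $P_K$ and $x_0,\dots,x_K$ be given by Claim A.1 on $[1,\beta]$. Put $w_j=\prod_{i\ne j}|x_j-x_i|^{-1}$ and $W=\sum_jw_j$. The divided difference of a function $g$ at these points is
$$g[x_0,\dots,x_K]=\sum_j(-1)^{K-j}w_jg(x_j).$$
It vanishes on polynomials of degree less than $K$.

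Let $\mu^+$ put mass $2w_j/W$ on $x_j$ for even $j$, and let $\mu^-$ do the same for odd $j$. Both are probability measures, since the divided difference of a constant is zero. As $(1-P_K(x))/x$ has degree less than $K$,
$$\int\frac1x\,d(\mu^+-\mu^-)=\int\frac{P_K(x)}x\,d(\mu^+-\mu^-)=2e_K.$$
The divided difference of $1/x$ is $(-1)^K/\prod_jx_j$. Hence
$$1/W=e_K\prod_jx_j\le e_K\beta^K.\tag{9}$$

Let $U_K^\pm$ equal $x_j$ with probability $\mu^\pm(x_j)/x_j$, and $0$ otherwise. Both variables have mean $1$, and their probabilities of being positive differ by $2e_K$.

The divided difference of $P_K$ is its leading coefficient. So Claim A.1 gives $W\le\sum_jw_jx_j\le\beta(4/(\beta-1))^K$. Since $w_K\ge(\beta-1)^{-K}$,
$$\Pr[U_K^+=\beta]+\Pr[U_K^-=\beta]=\frac{2w_K}{\beta W}\ge2\cdot4^{-K}\beta^{-2}.\tag{10}$$

*Difference of the count distributions.* Put $r=K+1$, and note that $t\le r$. For smooth $g$,
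$$\mathbb Eg(U_K^+)-\mathbb Eg(U_K^-)=\int\frac{g(x)-g(0)}x\,d(\mu^+-\mu^-)=(-1)^K\frac2W\,g[0,x_0,\dots,x_K].$$
The last divided difference is at most $\max_{[0,\beta]}|g^{(r)}|/r!$ in absolute value.

Apply this to $g_k(x)=e^{-\lambda x}(\lambda x)^k/k!$, and call the resulting difference $D_K(k)$. Set $h_k=t^k/k!$, and let $g_k=h_k=0$ for $k<0$. We have $g_k'=\lambda(g_{k-1}-g_k)$, and $0\le g_k\le h_k$ on $[0,\beta]$. With (9), this gives
$$|D_K(k)|\le\frac{2e_Kt^r}{\beta\,r!}\sum_{j=0}^r\binom rjh_{k-j}.$$
For $0\le j\le r$,
$$\sum_{k\ge0}\frac{h_{k-j}^2}{h_k}=\frac{j!}{t^j}\sum_{m\ge0}\binom{m+j}j\frac{t^m}{m!}\le\frac{j!\,2^j}{t^j}e^{2t}\le\Big(\frac{2e^2r}t\Big)^r.$$
Minkowski's inequality and $r!\ge(r/e)^r$ now yield
$$\sum_{k\ge0}\frac{D_K(k)^2}{h_k}\le\frac{4e_K^2}{\beta^2}\Big(\frac{8e^4t}r\Big)^r.\tag{11}$$

*Mixing two degrees.* Let $U^\pm$ be $U_L^\pm$ with probability $1-\theta$, and $U_{L-1}^\pm$ otherwise. The means and the gap are as claimed, and $f^+-f^-=(1-\theta)D_L+\theta D_{L-1}$. By (10) and $t\le L$,
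$$f^+(k)+f^-(k)\ge2(4e)^{-L}\beta^{-2}h_k.$$
Combining this with (11),
$$H^2(f^+,f^-)\le\sum_k\frac{(f^+(k)-f^-(k))^2}{f^+(k)+f^-(k)}\le4(4e)^L\Big[e_L^2\Big(\frac{8e^4t}{L+1}\Big)^{L+1}+\theta^2e_{L-1}^2\Big(\frac{8e^4t}L\Big)^L\Big].$$
The claim follows because $4\le2^L$. ∎

Normalizing a random vector costs a little accuracy. We allow for this with
$$\xi=55\sqrt{b/n}.$$

**Claim A.4.** *Let $b\le b_*$, $L\ge2$ and $\theta\in(0,1]$ satisfy $(1-\theta)E_L+\theta E_{L-1}\ge\varepsilon+\xi$. Then*
$$N^*\gtrsim\frac{Ln}b\min\Big\{1,\ (nE_L^2)^{-1/(L+1)},\ (n\theta^2E_{L-1}^2)^{-1/L}\Big\}.$$

*Proof.* Let $\tau$ denote the minimum, and set
$$\lambda=\frac{\tau L}{8C_0b},\qquad\Delta=\lceil10\sqrt{bn}\rceil,\qquad m=n-\Delta,\qquad\beta=b(1-2\Delta/n).$$
Then $\xi\ge5\Delta/n$. The hypothesis gives $1-1/b=2E_1\ge10\Delta/n$, so $\beta>1$. Since $\tau\ge n^{-1/2}$, $b\le\log^2n$ and $n$ is large, we also have $\lambda n\ge800$ and $\Delta\le n/10$.

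For every $K\ge1$, we have $(K-1)\rho^{K-1}\le1/(1-\rho)\le\sqrt b$, and so
$$0\le\frac{dE_K}{db}=\frac{\rho^{K-1}}{2b^2}+\frac{(K-1)\rho^{K-1}}{2b^{3/2}}\le\frac1b.$$
Hence $0\le E_K(b)-E_K(\beta)\le\log(b/\beta)\le3\Delta/n$.

Take $U^\pm$ from Claim A.3. Under hypothesis $\pm$, draw independent copies $U_1,\dots,U_m$ of $U^\pm$, and observe independent counts $\mathrm{Poisson}(\lambda U_i)$. By the choice of $\lambda$, we have $mH^2(f^+,f^-)\le8^{-L-1}+8^{-L}\le1/4$. The two laws of the observations are thus within total variation distance $1/2$.

Let $Z=\sum_iU_i$ and $S=\#\{i:U_i>0\}$. Each has variance at most $bn$. So with probability at least $0.98$, both lie within $\Delta$ of their means. On this event $n-2\Delta\le Z\le n$, and the numbers $p_i=U_i/Z$ lie in $\{0\}\cup[1/n,b/n]$. They form a valid input with the constant predictor $\Pi\equiv1/n$.

The means of $S$ under the two hypotheses differ by at least $2(\varepsilon+\xi)n-7\Delta$. The two ranges of $S$ on the event above are therefore separated by at least $2(\varepsilon+\xi)n-9\Delta>2\varepsilon n$.

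Suppose an algorithm succeeds with at most $\lambda n/4$ samples. Listing the observations in random order gives $\mathrm{Poisson}(\lambda Z)$ independent samples from $(p_i)$. On the event above, $\lambda Z\ge\lambda n/2\ge400$. By Chebyshev's inequality, there are then too few samples with probability at most $0.01$. Thresholding the algorithm's output identifies the hypothesis with error at most $0.13$ on each side. This requires total variation distance at least $0.74$, a contradiction. So $N^*>\lambda n/4$. ∎

**Claim A.5.** *For every $b\ge1$, we have $N^*\gtrsim1/(\varepsilon s)$, where $s=\max\{\varepsilon-E_1,\,n^{-1/2}\}$.*

*Proof.* By decreasing $b$ if necessary, we may assume $\varepsilon-E_1=s$. Then $s\le\varepsilon$, $b<5/4$ and $b-1=2bE_1\le3\varepsilon$. If $s>1/100$, the claim follows from $N^*\ge1$. Otherwise let $k=\lceil sn/(8\varepsilon)\rceil$ and $d=\lceil5sn\rceil$.

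We use *heavy* elements, whose mass and prediction are both $2/n$, and *light* elements, whose prediction is $1/n$.

- Input 0 has $k$ heavy elements and $n-2k$ light elements of mass $1/n$.
- Input 1 has $k+d$ heavy elements and $\lceil(n-2k-2d)/b\rceil$ light elements that share the remaining mass equally. Each has mass $x/n$ for some $x\in[1,b]$.

The support sizes differ by at least
$$2E_1(n-2k)+d(2/b-1)-1\ge2E_1n+\tfrac52sn-2>2\varepsilon n.$$

Permute the domain uniformly at random. It is then enough to observe, for each sample, its type and which earlier sample it repeats, if any. Given this record, the labels have the same law under both inputs.

Let $N\le c/(\varepsilon s)$ with $c\le1/16$. Since $ns^2\ge1$, we have $N\le sn/(16\varepsilon)\le k/2$. Suppose that $u$ distinct light elements and $v$ distinct heavy elements have been seen, where $u,v\le N$. The $\chi^2$-divergence of the next observation under input 1 from that under input 0 equals
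$$\frac{u(x-1)^2}n+\frac{(2d+u(x-1))^2}{n(n-2k-u)}+\frac{2d^2}{n(k-v)}.$$
The three terms come from repeated light elements, a new light element, and a new heavy element.

Here $x-1\le3\varepsilon$, $u(x-1)\le sn$, $n-2k-u\ge n/2$ and $k-v\ge sn/(16\varepsilon)$. So the sum is $O(\varepsilon s+s^2)=O(\varepsilon s)$. By the chain rule, the Kullback–Leibler divergence between the two records is $O(N\varepsilon s)=O(c)$. For a small absolute $c$, Pinsker's inequality rules out success probability $9/10$ on both inputs. ∎

**Proof of Theorem 2.** Assume first that $b\le b_*$ and $\varepsilon\ge2\sqrt b\,\xi$. There are three cases.

*Case 1: $\ell=1$.* Claim A.5 gives $N^*\gtrsim\min\{\Phi_1,\sqrt n/\varepsilon\}$, and (4) gives $\Phi_2\lesssim\sqrt n/\varepsilon$.

*Case 2: $\ell\ge2$ and $E_{\ell-1}\ge\varepsilon+\xi$.* Apply Claim A.4 with $L=\ell$ and $\theta=(s_\ell+\xi)/(E_{\ell-1}-E_\ell)\le1$. By (2), $\theta E_{\ell-1}\le\sqrt b\,(s_\ell+\xi)$. Since $n\xi^2=55^2b$ and $b^{1/\ell}\lesssim1$,
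$$(n\theta^2E_{\ell-1}^2)^{-1/\ell}\gtrsim\min\{1,(ns_\ell^2)^{-1/\ell}\}.$$
Using also $E_\ell<\varepsilon$, $n\varepsilon^2\ge1$ and (4), we obtain
$$N^*\gtrsim\min\Big\{\Phi_\ell,\ \frac{\ell n}b(n\varepsilon^2)^{-1/(\ell+1)}\Big\}\gtrsim\Phi.$$

*Case 3: $\ell\ge2$ and $\varepsilon\le E_{\ell-1}<\varepsilon+\xi$.* Now $s_\ell\ge(1-\rho)\varepsilon-\xi\ge\varepsilon/(2\sqrt b)$. Therefore
$$\Phi\le\Phi_\ell\lesssim\frac{\ell n}b(n\varepsilon^2)^{-1/\ell}.\tag{12}$$
If $\ell=2$, the right side is $O(\sqrt n/\varepsilon)$, and Claim A.5 gives $N^*\gtrsim\sqrt n/\varepsilon$.

If $\ell\ge3$, apply Claim A.4 with $L=\ell-1$ and $\theta=\xi/(E_{\ell-2}-E_{\ell-1})$. The denominator is at least $E_{\ell-2}/\sqrt b\ge\varepsilon/\sqrt b\ge\xi$. So $\theta\le1$ and $\theta E_{\ell-2}\le\sqrt b\,\xi$. The third term in the minimum of Claim A.4 is thus $\gtrsim1$. The second is at least $(4n\varepsilon^2)^{-1/\ell}$, because $E_{\ell-1}\le2\varepsilon$. The resulting bound matches (12).

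Next suppose that $b\le b_*$ and $\varepsilon<2\sqrt b\,\xi=110b/\sqrt n$. Since $b\le\log^2n$, we have $\varepsilon\le n^{-1/3}$. Hence $b\le b_*\le9$, and $\varepsilon<\varepsilon':=1000/\sqrt n$. The cases above apply to $(n,\varepsilon',b)$. Let $\ell'$ be the value of $\ell$ for these parameters. As $n\varepsilon'^2$ and $b$ are bounded,
$$N^*(n,\varepsilon,b)\ge N^*(n,\varepsilon',b)\gtrsim\Phi(n,\varepsilon',b)\gtrsim\ell'n.$$
Since $\rho\le1/2$, we have $E_{\ell'+10}<2^{-10}\varepsilon'<\varepsilon$, so $\ell\le\ell'+10$. Thus $N^*\gtrsim\ell n\gtrsim\Phi$ by (4).

Finally, let $b>b_*$. At the parameter value $b_*$, inequality (5) gives $\ell\ge\frac16\log n$. For $L\ge\ell$ we then have $\Phi_L\ge Ln^{1-1/L}/b_*\gtrsim n\log n/b_*$. By monotonicity in $b$,
$$N^*(n,\varepsilon,b)\ge N^*(n,\varepsilon,b_*)\gtrsim\frac{n\log n}{b_*}=\frac{n\log^2(1/\varepsilon)}{\log n}.\qquad∎$$

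### A.3 Analysis of the Dependence on the Predictor's Accuracy

**Proof of Corollary 3.** For fixed $b$ and $\varepsilon$, we have $b\le b_*$ for large $n$, and $\Phi_L$ is a constant multiple of $n^{1-1/L}$. Also, $\ell=1$ exactly when $(b-1)/(2b)<\varepsilon$. This proves (i).

For (ii), let $v=\sqrt{b_*/b}\ge1$ and $L\in\{\ell,\ell+1\}$. Here $L\ge2$, and (3) and (5) give $L\asymp\sqrt b\log(1/\varepsilon)=(\log n)/v$. Hence
$$\frac Lb\,n^{1-1/L}\asymp\frac{n\log n}{b_*}\,v\,e^{-\Theta(v)}.$$
The remaining factor $s_L^{-2/L}$ in $\Phi_L$ is at least $1$. For $L=\ell+1$ it is at most $(b/\varepsilon^2)^{1/L}\lesssim1$. The factor $v$ is absorbed by changing the constants. The statement for $b\ge b_*$ follows from Theorem 2 and the Wu–Yang upper bound. ∎
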